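# How Far Can Gradients Be Powered Before Muon? A Worst-Case Threshold of Order $n^{-1/2+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

GradPower (Wang et al., 2026) applies $\varphi_p(z)=\operatorname{sign}(z)|z|^p$ to each gradient entry before calling a base optimizer. Its convergence theory concerns Adagrad, while its experiments also include Muon, under the name **MuonPower**. We determine how far the theory can be extended to Muon with exact orthogonalization on $n\times n$ matrices.

In the worst case over gradients, there is a threshold $1/\Lambda_n$ for $|\log p|$, where
$$c\sqrt n/\log^{5/4}n\le\Lambda_n\le C\sqrt n/\log n .$$
Well below the threshold, the powered direction is nearly steepest descent for every gradient. Well above it, for large $n$, it is nearly steepest **ascent** for some gradient. With exact gradients, convergence on all smooth, lower-bounded losses and divergence on a convex loss are separated by an absolute factor in $|\log p|$.

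The recommended power $p=1.2$ ascends on an explicit matrix of width $13824$. No other elementwise map avoids the problem: only $z\mapsto cz$ with $c\ge0$ rules out ascent at every width.

## 1 Introduction

Wang et al. (2026) propose GradPower as a plug-in for gradient-based optimizers. They prove convergence of Adagrad with powered gradients for $p<1$ under a low-noise condition, and for $p>1$ under a high-noise condition. With exact gradients, their guarantee covers every $p\in(0,1)$ in every dimension. They also report that $p=1.2$ improves Muon (Jordan et al., 2024), but give no theory for that combination.

For a coordinatewise optimizer, powering a gradient preserves the sign of each coordinate, so descent survives. Muon acts through singular vectors, which an entrywise power can change completely. We ask which powers keep Muon a descent method. **Our contributions** are the following. They concern exact orthogonalization unless stated otherwise.

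- **The threshold.** For large $n$, the worst-case direction changes from nearly optimal to nearly the worst possible when $|\log p|$ crosses a constant-factor window around $1/\Lambda_n$. We determine $\Lambda_n$ up to a factor of order $\log^{1/4}n$ (Theorems 4.4 and 4.5). A slightly looser version holds for finitely many cubic Newton–Schulz steps (Proposition 4.6).

- **No alternative transformation.** Every non-affine elementwise map, with no regularity assumed, produces nearly steepest ascent at some width (Theorem 4.3).

- **Convergence and divergence.** Below the threshold, MuonPower converges on smooth, lower-bounded losses, up to a term proportional to the noise. Above it, for large $n$, it increases a convex loss at every step, for all step sizes and momenta. For every $p>1$, it also diverges at some width under the high-noise hypotheses of Wang et al. (Theorems 4.8–4.10). So neither of their Adagrad guarantees extends to Muon at all widths.

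These are worst-case results, and they do not contradict the reported experiments.

**Notations.** Scalar functions act on vectors and matrices entrywise. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|_*$, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ for the nuclear, Frobenius and operator norms. For a compact SVD $A=U\Sigma V^\top$, let $\operatorname{polar}(A)=UV^\top$, with $\operatorname{polar}(0)=0$. The all-ones matrix is $J$, and $\circ$ is the entrywise product. The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants.

## 2 Related Works

**Elementwise maps and Muon.** The sign-power map goes back to the Powerball method (Yuan et al., 2019). The closest work to ours is Smirnova and Kravatskiy (2026). They give a $5\times5$ gradient on which taking signs before orthogonalization ascends, which is formally the endpoint $p=0$. They also turn an ascent direction into divergence on a linear loss, a step that we reuse. We treat every $p\ne1$ and every non-affine map, obtain nearly steepest ascent, and bound the required width from both sides.

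Parshakova et al. (2026) and Gonon et al. (2026) study failures of unmodified Muon caused by nonsmoothness or fixed step sizes. Dong and Sawin (2026) take powers of singular values rather than of entries.

**Entrywise calculus.** Theorem 4.3 is in the spirit of the classification of entrywise positivity preservers (Schoenberg, 1942; FitzGerald and Horn, 1977). The nonlinearity $z\log|z|$ that governs the threshold is the one used by Kalton and Peck (1979).

**Borrowed techniques.** Composing a function on the Boolean cube with Hadamard matrices comes from communication complexity (Shi and Zhu, 2009; Sherstov, 2011). So does bounding factorization norms through entrywise polynomials (Lee and Shraibman, 2009). Splitting a random inner-product matrix into a low-rank part and a noise-like part is standard for kernel matrices (Cheng and Singer, 2013). Our convergence proof follows the usual analysis of normalized momentum (Cutkosky and Mehta, 2020; Kovalev, 2025).

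## 3 The MuonPower Update

Let $g_t\in\mathbb R^{n\times n}$ be a stochastic gradient of a loss $\mathcal L$ at $W_t$. For $p>0$, $\beta\in[0,1)$ and $M_0=0$, MuonPower without weight decay is
$$M_t=\beta M_{t-1}+(1-\beta)\varphi_p(g_t),\qquad W_{t+1}=W_t-\eta_t\operatorname{polar}(M_t).\tag{1}$$

**Measuring descent.** At a gradient $G$, a step $-Q$ with $\|Q\|_{\rm op}\le1$ has first-order decrease $\langle G,Q\rangle\in[-\|G\|_*,\|G\|_*]$. Muon's direction $\operatorname{polar}(G)$ attains the upper end. Since $\langle A,\operatorname{polar}(A)\rangle=\|A\|_*$, two triangle inequalities give
$$\langle G,\operatorname{polar}(A)\rangle\ge\|G\|_*-2\|\lambda A-G\|_*\qquad(\lambda>0).\tag{2}$$

Let $G\ne0$ and $\varepsilon\in(0,1)$. We call $A$ **$\varepsilon$-aligned** with $G$ if $\|\lambda A-G\|_*\le\varepsilon\|G\|_*$ for some $\lambda>0$. We call $A$ **$\varepsilon$-opposed** to $G$ if it is $\varepsilon$-aligned with $-G$. By (2),
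$$\frac{\langle G,\operatorname{polar}(A)\rangle}{\|G\|_*}\ \begin{cases}\ge 1-2\varepsilon&\text{if $A$ is $\varepsilon$-aligned with $G$},\\ \le-1+2\varepsilon&\text{if $A$ is $\varepsilon$-opposed to $G$}.\end{cases}\tag{3}$$
By convexity of the norm, a positive combination of matrices $\varepsilon$-opposed to $G$ is again $\varepsilon$-opposed to $G$.

**Rectangular matrices.** Padding with zeros commutes with $\varphi_p$ and with $\operatorname{polar}$. Our guarantees for $\varphi_p$ therefore cover matrices with both sides at most $n$. Our counterexamples cover matrices with both sides at least $n$.

## 4 Theoretical Results

### 4.1 An Illustrative Case Study

**Example 4.1.** Let $H$ be a Hadamard matrix of order $24$, and let $J$ have the same order. Set
$$A=H\otimes J\otimes J+J\otimes H\otimes J+J\otimes J\otimes H,\qquad Z=H\otimes H\otimes H,\qquad G=\tfrac18(7A-Z).$$
The matrix $G$ has width $24^3=13824$ and entries $\pm1,\pm\frac52$.

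**Proposition 4.2.** *For every $p\ge1.2$, this matrix satisfies $\langle G,\operatorname{polar}(\varphi_p(G))\rangle<0$.*

The matrix $Z$ has a small coefficient in $G$ but full rank, so it dominates after orthogonalization. Powering flips the sign of that coefficient. The proof is in Appendix A.

### 4.2 General Elementwise Transformations

Wang et al. observe that a positive linear transformation leaves scale-invariant optimizers unchanged, and this motivates a nonlinear one. For Muon, every nonlinear choice loses the descent guarantee.

**Theorem 4.3 (rigidity).** *Let $I\subseteq\mathbb R$, and let $\varphi:I\to\mathbb R$ be any function that is not affine on $I$. For every $\varepsilon\in(0,1)$, there is a square matrix $G\neq0$ with entries in $I$ such that $\varphi(G)$ is $\varepsilon$-opposed to $G$.*

*Consequently, a function $\varphi:\mathbb R\to\mathbb R$ satisfies $\langle G,\operatorname{polar}(\varphi(G))\rangle\ge0$ for all square $G$ if and only if $\varphi(z)=az$ with $a\ge0$.*

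The theorem covers entrywise clipping, quantization and smooth saturations. It also applies when $\varphi$ is increasing and uniformly close to the identity. The proof is in Appendix A.

### 4.3 The Threshold for the Power

The derivative of $\varphi_p$ at $p=1$ is $\psi(z):=z\log|z|$, with $\psi(0)=0$. Define
$$\Lambda_n:=\max\{\|\psi(G)\|_*:\ G\in\mathbb R^{n\times n},\ \|G\|_*=1\}.$$
This sequence is nondecreasing and $\Lambda_1=0$. Taking $G=\operatorname{diag}(\frac12,\frac12)$ shows that $\Lambda_2\ge\log2$.

**Theorem 4.4.** *For all $n\ge2$,*
$$c\,\frac{\sqrt n}{\log^{5/4}n}\le\Lambda_n\le C\,\frac{\sqrt n}{\log n}.$$

**Theorem 4.5 (threshold).** *For each $\varepsilon\in(0,1)$ there is $n_\varepsilon$ such that the following hold for all $p>0$.*

1. *If $n\ge2$ and $|\log p|\le\varepsilon/(2\Lambda_n)$, then $\varphi_p(G)$ is $\varepsilon$-aligned with $G$ for every nonzero $G\in\mathbb R^{n\times n}$.*
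2. *If $n\ge n_\varepsilon$ and $|\log p|\ge12/(\varepsilon\Lambda_n)$, then $\varphi_p(G)$ is $\varepsilon$-opposed to $G$ for some nonzero $G\in\mathbb R^{n\times n}$.*

Thus the worst case of the ratio in (3) tends to $+1$ when $\Lambda_n|\log p|\to0$. It tends to $-1$ when $n\to\infty$ and $\Lambda_n|\log p|\to\infty$.

Equivalently, let $n^\star(p)$ be the least width at which the powered direction can ascend. For small $\delta=|p-1|>0$,
$$c\,\delta^{-2}\log^2(1/\delta)\le n^\star(p)\le C\,\delta^{-2}\log^{5/2}(1/\delta).$$

For $p$ near $1$, the bad gradient is $G=\varphi_{1/\sqrt p}(B)$, where $\psi(B)$ has much larger nuclear norm than $B$. With $\tau=\frac12\log p$, we have $G\approx B-\tau\psi(B)$ and $\varphi_p(G)\approx B+\tau\psi(B)$. Once the second term dominates, these matrices are nearly negatives of each other in nuclear norm, although they are close entry by entry.

**Inexact orthogonalization.** Let $K\ge1$, and let $h$ satisfy
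$$\tfrac12\min(Ks,1)\le h(s)\le\min(Ks,1)\qquad(0\le s\le1).\tag{4}$$
Put $\mathcal Q(A)=Uh(\Sigma/\|A\|_F)V^\top$. Applying the Newton–Schulz map $s\mapsto(3s-s^3)/2$ a total of $k$ times gives such an $h$, with $K=(3/2)^k$.

**Proposition 4.6.** *Let $n\ge2$ and $N=\min(n,K)$.*

1. *If $|\log p|\le c/(\sqrt N\log n)$, then $\langle G,\mathcal Q(\varphi_p(G))\rangle>0$ for all $G\ne0$.*
2. *If $N\ge C$ and $|\log p|\ge C\log^{5/4}N/\sqrt N$, then $\langle G,\mathcal Q(\varphi_p(G))\rangle<0$ for some $G$.*

Up to logarithms, each additional step therefore shrinks the safe range of powers geometrically, until that range reaches $n^{-1/2}$. The proofs are in Appendix B.

### 4.4 Convergence Guarantees

**Assumption 4.7.** The loss satisfies $\mathcal L\ge\mathcal L^\star$ and $\|\nabla\mathcal L(W)-\nabla\mathcal L(W')\|_*\le L\|W-W'\|_{\rm op}$. The stochastic gradients satisfy $\mathbb E\|g_t-\nabla\mathcal L(W_t)\|_*^2\le\sigma^2$.

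**Theorem 4.8 (below the threshold).** *Suppose Assumption 4.7 holds, $n\ge2$, and $|\log p|\le1/(16\Lambda_n)$. Then (1) with constant step size $\eta$ satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(W_t)\|_*\le\frac{2(\mathcal L(W_1)-\mathcal L^\star)}{\eta T}+\frac{21L\eta}{1-\beta}+14\sigma .$$

For $\sigma=0$ and $\eta$ of order $T^{-1/2}$, this is Muon's usual $O(T^{-1/2})$ rate. The restriction on $p$ is necessary up to an absolute factor.

**Theorem 4.9 (above the threshold).** *Let $n\ge n_{1/3}$ and $|\log p|\ge36/\Lambda_n$. There is a convex, smooth loss that attains its minimum and has gradient entries bounded by $\frac12$, with the following property. With exact gradients, any non-optimal $W_1$, any $\beta\in[0,1)$ and any $\eta_t>0$, the iteration (1) increases the loss at every step. If $\sum_t\eta_t=\infty$, then $\mathcal L(W_t)\to\infty$.*

For $p<1$, this instance meets the low-noise hypotheses of Wang et al. (2026, Section 5.2).

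**High-noise regime.** Their second guarantee assumes a smooth, lower-bounded loss and unbiased gradients with entries bounded by some $R<1$, leaving room for Adagrad's stabilizing constant. It further assumes that, in every coordinate $i$ and at every point,
$$\mathbb E[\varphi_p(g_i)]\,\nabla_i\mathcal L\ge\sigma_0|\nabla_i\mathcal L|^2,\qquad\text{with }\sigma_0>R^{p-1}.\tag{5}$$

**Theorem 4.10 (high noise).** *For every $p>1$, there are a width $n$, a convex loss, an initial point and symmetric two-point additive noise that satisfy these hypotheses and have the following property. For every $\beta\in[0,1)$, all $\eta_t>0$ and every realization of the noise, (1) increases the loss at every step. If $\sum_t\eta_t=\infty$, then $\mathcal L(W_t)\to\infty$.*

We do not optimize the width in Theorem 4.10. The proofs are in Appendix C.

## 5 Conclusion

With exact orthogonalization, the powers that guarantee descent for Muon lie within $n^{-1/2+o(1)}$ of $1$, and no nonlinear elementwise map is safe at all widths. A width-independent theory of MuonPower for a fixed $p\neq1$ therefore needs assumptions beyond those used for Adagrad, or must rely on inexact orthogonalization.

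The threshold is $1/\Lambda_n$ up to constants, but we have not closed the $\log^{1/4}n$ gap in the size of $\Lambda_n$. We also do not know $n^\star(1.2)$. Example 4.1 is wider than the models of Wang et al., whose hidden dimension is at most $2048$.

---

# Appendix

## A Proofs in Sections 4.1 and 4.2

### A.1 Key Lemmas

**Lemma A.1.** *Let $F\ne0$ and $a,b>0$. If $\|aG+F\|_*$ and $\|bA-F\|_*$ are both at most $\frac\varepsilon3\|F\|_*$, then $A$ is $\varepsilon$-opposed to $G$.*

*Proof.* We have $\|bA+aG\|_*\le\frac{2\varepsilon}3\|F\|_*$ and $\|aG\|_*\ge\frac23\|F\|_*$. ∎

For $g:\{\pm1\}^d\to\mathbb R$, write $g=\sum_{S\subseteq[d]}\hat g(S)\chi_S$, where $\chi_S(z)=\prod_{l\in S}z_l$. Given a Hadamard matrix $H$ of order $m$, define the *lift* of $g$ by
$$g^\uparrow_{x,y}=g(H_{x_1y_1},\dots,H_{x_dy_d}),\qquad x,y\in[m]^d.$$
Lifting commutes with entrywise maps.

**Lemma A.2.** *Let $g,h:\{\pm1\}^d\to[-1,1]$. Suppose $\hat g([d])$ and $\hat h([d])$ have opposite signs and absolute values at least $\gamma>0$. If $m$ is a power of two with $\sqrt m\ge3\cdot2^d/(\gamma\varepsilon)$, then $h^\uparrow$ is $\varepsilon$-opposed to $g^\uparrow$.*

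*Proof.* The lift of $\chi_S$ is a Kronecker product of $|S|$ copies of $H$ and $d-|S|$ copies of $J$. Its nuclear norm is therefore $m^{d+|S|/2}$. All Fourier coefficients of $g$ are at most $1$ in absolute value, so
$$\big\|g^\uparrow/\hat g([d])-\chi_{[d]}^\uparrow\big\|_*\le\frac{2^d}{\gamma\sqrt m}\|\chi_{[d]}^\uparrow\|_*\le\frac\varepsilon3\|\chi_{[d]}^\uparrow\|_* .$$
The same bound holds for $h$. Apply Lemma A.1 with $F=\operatorname{sign}(\hat h([d]))\,\chi^\uparrow_{[d]}$. ∎

**Lemma A.3.** *Let $f_0,\dots,f_k$ be real functions on a set $\mathcal X$ such that $1,f_0,\dots,f_k$ are linearly independent. For every $\varepsilon\in(0,1)$, there is a square array $X$ with entries in $\mathcal X$ such that each $f_j(X)$ with $j\ge1$ is $\varepsilon$-opposed to $f_0(X)$.*

*Proof.* Put $\mathbf f=(f_0,\dots,f_k)$ and fix $x_0\in\mathcal X$. By independence, the vectors $\mathbf f(x)-\mathbf f(x_0)$ span $\mathbb R^{k+1}$. Their integer combinations contain a full-rank lattice, which meets the open orthant with signs $(+,-,\dots,-)$.

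Hence there are lists $a_1,\dots,a_r$ and $b_1,\dots,b_r$ in $\mathcal X$ such that $\sum_i(\mathbf f(a_i)-\mathbf f(b_i))$ lies in this orthant. By appending copies of $x_0$ to both lists, we may assume $r=2^{d-1}$.

Let $\xi:\{\pm1\}^d\to\mathcal X$ take the values $a_i$ where $\chi_{[d]}=1$ and the values $b_i$ elsewhere. The top Fourier coefficient of $f_j(\xi(\cdot))$ is $2^{-d}\sum_i(f_j(a_i)-f_j(b_i))$. It is positive for $j=0$ and negative otherwise.

Rescale these functions by positive constants so that they take values in $[-1,1]$. Lemma A.2, with one sufficiently large $m$, proves the claim for $X=\xi^\uparrow$. ∎

### A.2 Proof of Proposition 4.2

Put $m=24$, $n=m^3$ and $t=(5/2)^p$. Since $(5/2)^6>3^5$, we have $t>3$.

Each pair $(A_{ij},Z_{ij})$ is the sum and the product of three signs, so it equals $\pm(3,1)$ or $\pm(1,-1)$. Checking these cases gives
$$\varphi_p(G)=\frac{t+1}4A+\frac{t-3}4Z .$$

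The matrix $O=Z/\sqrt n$ is orthogonal, and $O^\top\varphi_p(G)=\gamma I+E$ with $\gamma>0$ and $\operatorname{rank}E\le3m$. Let $\mathcal V$ be the sum of the row and column spaces of $E$, so that $\dim\mathcal V\le6m$. The matrix $\gamma I+E$ is block diagonal with respect to $\mathcal V\oplus\mathcal V^\perp$, and it equals $\gamma I$ on $\mathcal V^\perp$. Its polar factor therefore has trace at least $n-12m$.

For $Q=\operatorname{polar}(\varphi_p(G))$, this says that $\langle Z,Q\rangle\ge\sqrt n\,(n-12m)$. Also $\langle A,Q\rangle\le\|A\|_*\le3m^{7/2}$. Thus
$$8\langle G,Q\rangle\le m^{7/2}\,(21-m+12/m)=-\tfrac52m^{7/2}<0.\qquad∎$$

### A.3 Proof of Theorem 4.3

If $\varphi$ is not affine on $I$, then the functions $1,z,\varphi(z)$ are linearly independent on $I$. Lemma A.3 gives the first claim.

For the second claim, take $\varepsilon=\frac13$. By (3), a function that never ascends must be affine, say $\varphi(z)=az+b$. The $1\times1$ case requires $z\operatorname{sign}(az+b)\ge0$ for all $z$, which forces $b=0$ and $a\ge0$. The converse is immediate. ∎

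## B Proofs in Section 4.3

### B.1 Key Lemmas

We use the product rule $\psi(ab)=a\psi(b)+b\psi(a)$ and the representation
$$\psi(z)=\int_0^\infty\frac{z\sin t-\sin(tz)}{t^2}\,dt.\tag{6}$$
For $z>0$, this is Frullani's formula applied to $\sin(t)/t$, multiplied by $z$. Both sides are odd in $z$.

**Lemma B.1.** *Every Euclidean unit vector $u\in\mathbb R^N$ satisfies $\|\psi(u)\|_2\le2+\log N$.*

*Proof.* Let $a=1/(e\sqrt N)$. If $|u_i|\ge a$, then $|\psi(u_i)|\le|u_i|\log(1/a)$. Otherwise $|\psi(u_i)|\le a\log(1/a)$, because $|\psi|$ increases on $[0,1/e]$. Hence $\|\psi(u)\|_2\le\sqrt{1+e^{-2}}\,(1+\frac12\log N)$. ∎

**Lemma B.2.** *Let $\|\cdot\|$ be a norm on $\mathbb R^{n\times n}$ such that $\|\psi(X)\|\le\Lambda$ whenever $\|X\|=1$. If $\|G\|=1$ and $p>0$, then*
$$\left\|\frac{\varphi_p(G)}{\|\varphi_p(G)\|}-G\right\|\le2\Lambda|\log p|,\qquad\big|\log\|\varphi_p(G)\|\big|\le\Lambda|p-1|.$$

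*Proof.* Let $G_s=\varphi_{e^s}(G)$ and $\nu_s=\|G_s\|$. Differentiating entrywise gives
$$G_s'=\psi(G_s)=\nu_s\,\psi(G_s/\nu_s)+(\log\nu_s)\,G_s .$$
So the rescaled curve $Y_s=G_s\exp(-\int_0^s\log\nu_r\,dr)$ satisfies $\|Y_s'\|\le\Lambda\|Y_s\|$.

The curve $G_s/\nu_s=Y_s/\|Y_s\|$ is locally Lipschitz. Its speed is at most $2\|Y_s'\|/\|Y_s\|\le2\Lambda$ almost everywhere. Integrating to $s=\log p$ gives the first bound.

Next, $|(\log\nu_s)'-\log\nu_s|=|(\log\|Y_s\|)'|\le\Lambda$ almost everywhere. Multiplying by $e^{-s}$ and integrating from $0$ gives $|\log\nu_s|\le\Lambda|e^s-1|$. ∎

### B.2 Proof of Theorem 4.4: Upper Bound

Let $G=U\Sigma V^\top$ with $\|G\|_*=1$. Write the rows of $U\Sigma^{1/2}$ as $u_ix_i$ and those of $V\Sigma^{1/2}$ as $v_jy_j$, where $u_i,v_j\ge0$ and $x_i,y_j$ are unit vectors. Then $\|u\|_2=\|v\|_2=1$ and
$$G=D_uPD_v,\qquad P_{ij}=\langle x_i,y_j\rangle\in[-1,1],$$
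where $D_u=\operatorname{diag}(u)$.

For vectors $a,b$ and an integer $k\ge1$, the matrix $D_aP^{\circ k}D_b$ factors through the rows $a_ix_i^{\otimes k}$ and $b_jy_j^{\otimes k}$. Therefore
$$\|D_aP^{\circ k}D_b\|_*\le\|a\|_2\|b\|_2.\tag{7}$$

The product rule gives
$$\psi(G)=D_{\psi(u)}PD_v+D_uPD_{\psi(v)}+D_u\psi(P)D_v .$$
By (7) and Lemma B.1, the first two terms have total nuclear norm at most $4+2\log n$.

For the third term, split (6) at $t=T$. On $[-1,1]$ this gives
$$\psi(z)=\sum_{k\ge1}\frac{(-1)^kT^{2k}}{2k\,(2k+1)!}\,(z-z^{2k+1})+e_T(z),\qquad|e_T(z)|\le\frac2T .$$
By (7), the series contributes at most $e^T$. The remainder contributes at most
$$\sqrt n\,\|D_ue_T(P)D_v\|_F\le2\sqrt n/T .$$
Taking $T=\frac13\log n$, we obtain
$$\Lambda_n\le\frac{6\sqrt n}{\log n}+n^{1/3}+2\log n+4.\qquad∎$$

### B.3 Proof of Theorem 4.4: Lower Bound

Let $D$ be a sufficiently large integer, and set
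$$d=10D+1,\qquad N=\binom dD\ge10^D,\qquad n=dN .$$
On $\{\pm1\}^d$, consider $f(z)=\psi(z_1+\dots+z_d)$. Then $|f|\le d^2$. Its Fourier coefficients depend only on $k=|S|$, and we denote them by $f_k$. They vanish for even $k$, because $f$ is odd.

**Step 1: the Fourier coefficients.** The coefficient of $\chi_S$ in $e^{it\sum_lz_l}$ is $(i\sin t)^k\cos^{d-k}t$. For odd $k\ge3$, the term $z\sin t$ in (6) contributes nothing, so
$$|f_k|=\left|\int_0^\infty\frac{\sin^kt\,\cos^{d-k}t}{t^2}\,dt\right|=\int_0^\pi\sin^kt\,\cos^{d-k}t\ w(t)\,dt,\qquad w(t)=\sum_{j\ge0}\frac{(-1)^j}{(t+j\pi)^2}.$$
Here we used that $d$ is odd and $d-k$ is even.

On $(0,\pi)$ we have $\frac34t^{-2}\le w(t)\le t^{-2}$, and hence $\frac3{4\pi^2}\le w(t)\le\sin^{-2}t$. Let $I_k=\mathrm B(\frac{k+1}2,\frac{d-k+1}2)$, where $\mathrm B$ is the beta function. Then
$$\frac3{4\pi^2}I_k\le|f_k|\le\frac d{k-1}I_k .$$

Put $\gamma_k=\Gamma(\frac{k+1}2)/\Gamma(\frac k2+1)\asymp(k+1)^{-1/2}$. The duplication formula gives $\binom dkI_k^2=\sqrt\pi\,\gamma_k\gamma_{d-k}\gamma_d$. Consequently,
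$$\binom dkf_k^2\asymp d^{-3/2}\qquad\text{for odd }k\in[D,d-D].\tag{8}$$

**Step 2: the middle levels.** Let $r$ be the part of $f$ on the levels $D\le|S|\le d-D$, and let $s^2=\mathbb Er^2$. By (8), $s^2\asymp d^{-1/2}$. Since $\binom dk\ge N$ on these levels, we also have $\max_S\hat r(S)^2\le Cd^{-3/2}/N\le Cs^2/n$. Thus
$$\sum_S\hat r(S)^4\le Cs^4/n.\tag{9}$$

Write $f-r=f_{\rm lo}+f_{\rm hi}$, where both $f_{\rm lo}$ and $\chi_{[d]}f_{\rm hi}$ have degree less than $D$. Bonami's inequality states that $\|g\|_4\le3^{D/2}\|g\|_2$ for every $g$ of degree at most $D$ (O'Donnell, 2014, Chapter 9). It gives $\|r\|_4\le d^2(1+2\cdot3^{D/2})$. Since $ns^4\ge c\,10^D$, for large $D$ we get
$$\mathbb Er^4\le81\,d^8\,9^D\le ns^4.\tag{10}$$

**Step 3: a random matrix.** Draw $x_1,\dots,x_n,y_1,\dots,y_n$ independently and uniformly from $\{\pm1\}^d$. Define
$$B_{ij}=\langle x_i,y_j\rangle,\qquad R_{ij}=r(x_i\circ y_j).$$
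Then $\psi(B)_{ij}=f(x_i\circ y_j)$, and each character contributes a matrix of rank one. We have $\binom d{k-1}\le\frac19\binom dk$ for $k\le D$. Therefore
$$\operatorname{rank}(\psi(B)-R)\le2\sum_{k<D}\binom dk\le N=n/d.\tag{11}$$

Clearly $\mathbb E\|R\|_F^2=n^2s^2$. The expectation of $R_{ij}R_{ij'}R_{i'j}R_{i'j'}$ equals

- $\sum_S\hat r(S)^4$ if $i\ne i'$ and $j\ne j'$;
- $s^4$ if exactly one of $i=i'$ and $j=j'$ holds;
- $\mathbb Er^4$ if both hold.

By (9) and (10), $\mathbb E\operatorname{tr}\big((RR^\top)^2\big)\le C_1n^3s^4$ for an absolute constant $C_1$.

Let $\zeta$ be the square of a uniformly chosen singular value of $R/(s\sqrt n)$. Then $\mathbb E\zeta=1$ and $\mathbb E\zeta^2\le C_1$. The Paley–Zygmund inequality gives $\mathbb P(\zeta\ge\frac12)\ge1/(4C_1)$. So some realization of $R$ has at least $n/(4C_1)$ singular values of size at least $s\sqrt{n/2}$.

Take $d\ge8C_1$. By (11) and Weyl's inequality, $\psi(B)$ has at least $n/(8C_1)$ singular values of that size. Hence
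$$\|\psi(B)\|_*\ge c\,n^{3/2}d^{-1/4}.$$

**Step 4: normalization.** The matrix $B$ has odd integer entries. It is a product of two matrices of Frobenius norm $\sqrt{nd}$. So $b=\|B\|_*$ lies in $[1,nd]$, and the product rule gives
$$\Lambda_n\ge\|\psi(B/b)\|_*\ge\frac{\|\psi(B)\|_*}b-\log b\ge c\sqrt n\,d^{-5/4}-\log(nd).$$
Since $d\asymp\log n$, this proves the bound for the widths $n=d\binom dD$ with $D$ large.

Consecutive widths of this form have bounded ratio. The sequence $\Lambda_n$ is nondecreasing and $\Lambda_2>0$, so the bound extends to all $n\ge2$. ∎

### B.4 Proof of Theorem 4.5

Part 1 follows from Lemma B.2 for the nuclear norm and the homogeneity of $\varphi_p$.

For part 2, put $\tau=\frac12\log p$, so that $|\tau|\Lambda_n\ge6/\varepsilon$. We distinguish two cases, using a constant $\tau_0=\tau_0(\varepsilon)\in(0,\frac12]$ chosen in the first.

**Case $|\tau|\le\tau_0$.** Let $k\le n$ be the least integer with $|\tau|\Lambda_k\ge6/\varepsilon$. Then $k\ge2$. By minimality and Theorem 4.4, $k\le C(\varepsilon|\tau|)^{-3}$. Choosing $\tau_0$ small therefore makes $|\tau|\log^{13/4}k$ as small as we wish, and ensures $|\tau|\log k\le1$.

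Let $B\in\mathbb R^{k\times k}$ attain $\Lambda_k$. Its entries $b$ satisfy $|b|\le1$, and for $b\neq0$,
$$\frac{d^2}{ds^2}\varphi_{e^s}(b)=\varphi_{e^s}(b)\left(e^{2s}\log^2|b|+e^s\log|b|\right).$$
We bound this for $|s|\le|\tau|$.

- If $|b|\ge k^{-4}$, then $|b|^{e^s}\le|b|^{1-|\tau|}\le e^4|b|$. The second derivative is at most $C|b|\log^2k$ in absolute value.
- If $|b|<k^{-4}$, then $e^s\ge\frac12$ bounds it by $C|b|^{1/4}\le C/k$.

Since $\|B\|_F\le1$, Taylor's theorem gives
$$\varphi_{e^{\pm\tau}}(B)=B\pm\tau\psi(B)+E_\pm,\qquad\|E_\pm\|_*\le\sqrt k\,\|E_\pm\|_F\le C\tau^2\sqrt k\log^2k .$$

Let $F=\tau\psi(B)$, so that $\|F\|_*=|\tau|\Lambda_k$. Then $\|B\|_*=1\le\frac\varepsilon6\|F\|_*$. By Theorem 4.4 and the choice of $\tau_0$,
$$\|E_\pm\|_*\le C|\tau|\,(\log k)^{13/4}\,\|F\|_*\le\tfrac\varepsilon6\|F\|_* .$$
Take $G=\varphi_{e^{-\tau}}(B)$. Then $\varphi_p(G)=\varphi_{e^\tau}(B)$, and Lemma A.1 applies with $a=b=1$. Pad $G$ with zeros to width $n$.

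**Case $|\tau|>\tau_0$.** Let $p_0=e^{2\tau_0}$ and fix $t\in(\frac12,2^{-1/p_0})$. Put $b=t$ if $p>p_0$, and $b=t^{1/p}$ if $p<1/p_0$. One of $b,b^p$ equals $t>\frac12$, and the other is at most $t^{p_0}<\frac12$.

Define $g$ on $\{\pm1\}^2$ by $g(1,1)=1$, $g(-1,-1)=0$, and $g=b$ at the other two points. The top Fourier coefficients of $g$ and $\varphi_p(g)$ are $(1-2b)/4$ and $(1-2b^p)/4$. They have opposite signs, and their absolute values are bounded below in terms of $\varepsilon$ alone.

Lemma A.2 gives an example whose width depends only on $\varepsilon$. Call this width $n_\varepsilon$, and pad with zeros. ∎

### B.5 Proof of Proposition 4.6

We first verify (4) for the Newton–Schulz map. On $[0,1]$ this map is increasing and satisfies
$$\frac{3s}{2+s}\le\frac{3s-s^3}2\le\min\left(\tfrac32s,1\right).$$
Iterating $k$ times gives $Ks/(1+(K-1)s)\le h(s)\le\min(Ks,1)$ with $K=(3/2)^k$, which implies (4).

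**Part 1.** Let $\|G\|_F=1$. Put $A=\varphi_p(G)/\|\varphi_p(G)\|_F$, with singular values $s_i$, and put $Q=\mathcal Q(A)$. By (4),
$$x:=\langle A,Q\rangle=\sum_is_ih(s_i)\ge\tfrac12,\qquad\|Q\|_F^2\le\min(n,Kx).$$
Hence $\|Q\|_F\le2\sqrt N\,x$.

Lemmas B.1 and B.2 for the Frobenius norm give $\|A-G\|_F\le4(1+\log n)|\log p|$. Thus
$$\langle G,Q\rangle\ge x\left(1-8\sqrt N(1+\log n)|\log p|\right)>0 .$$

**Part 2.** Apply Theorems 4.4 and 4.5 at width $\lfloor N/2\rfloor$ with $\varepsilon=\frac16$, and pad with zeros. We obtain $G$ and $A=\lambda\varphi_p(G)$, with $\lambda>0$, such that $\|A+G\|_*\le\frac16\|G\|_*$ and $\operatorname{rank}A\le K/2$.

The singular values of $A$ below $\|A\|_F/K$ sum to at most $\frac12\|A\|_*$. So (4) gives $\langle A,\mathcal Q(A)\rangle\ge\frac14\|A\|_*\ge\frac5{24}\|G\|_*$. Since $\|\mathcal Q(A)\|_{\rm op}\le1$,
$$\langle G,\mathcal Q(\varphi_p(G))\rangle=\langle G,\mathcal Q(A)\rangle\le\left(\tfrac16-\tfrac5{24}\right)\|G\|_*<0.\qquad∎$$

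## C Proofs in Section 4.4

### C.1 Proof of Theorem 4.8

Since $\Lambda_n\ge\log2$, we have $|\log p|<0.1$. Hence $p<2$ and $\Lambda_n|p-1|\le0.07$. For $\|X\|_*=1$, Lemma B.2 gives
$$\|\varphi_p(X)-X\|_*\le\tfrac18+(e^{0.07}-1)\le\tfrac14 .$$

Now let $\|G\|_*=1$ and $X\neq0$, and put $x=\|X\|_*$ and $\rho=\|X-G\|_*$. The number $x^p$ lies between $1$ and $x^2$. So $|x^p-x|\le\rho(1+\rho)$ and $x^p\le(1+\rho)^2$. Comparing $\varphi_p(X)$ successively with $x^{p-1}X$, $X$ and $G$, we get
$$\|\varphi_p(X)-G\|_*\le\tfrac14x^p+|x^p-x|+\rho\le\tfrac54(1+\rho)^2-1.\tag{12}$$
The final bound also holds for $X=0$.

Fix $t$ and write $\nabla_t=\nabla\mathcal L(W_t)$. Let $w_s\propto\beta^{t-s}$, for $1\le s\le t$, be weights that sum to one. Set
$$r_t^2=\sum_sw_s\|g_s-\nabla_t\|_*^2 .$$
If $\nabla_t\ne0$, put $G=\nabla_t/\|\nabla_t\|_*$ and $\bar\rho=r_t/\|\nabla_t\|_*$. The matrix $M_t$ is a positive multiple of $\sum_sw_s\varphi_p(g_s/\|\nabla_t\|_*)$. By (12), Cauchy–Schwarz and (2),
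$$\langle G,\operatorname{polar}(M_t)\rangle\ge\tfrac12-5\bar\rho-\tfrac52\bar\rho^2 .$$
For $\bar\rho\le\frac12$, the right side is at least $\frac12-7\bar\rho$. For $\bar\rho>\frac12$, we have $\frac12-7\bar\rho<-1$, which is a trivial lower bound. So in all cases, including $\nabla_t=0$,
$$\langle\nabla_t,\operatorname{polar}(M_t)\rangle\ge\tfrac12\|\nabla_t\|_*-7r_t .$$

Smoothness gives $\|\nabla_s-\nabla_t\|_*\le L\eta(t-s)$. Also $\sum_sw_s(t-s)^2\le2/(1-\beta)^2$, by comparison with the untruncated geometric distribution. Minkowski's inequality then yields
$$\mathbb Er_t\le\sigma+\frac{\sqrt2\,L\eta}{1-\beta}.$$

Finally, smoothness gives
$$\mathcal L(W_{t+1})\le\mathcal L(W_t)-\tfrac\eta2\|\nabla_t\|_*+7\eta r_t+\tfrac12L\eta^2 .$$
Take expectations, sum over $t$, and use $14\sqrt2+1\le21$. ∎

### C.2 Proof of Theorem 4.9

Let $\ell$ be the Huber function: $\ell(a)=a^2/2$ for $|a|\le1$, and $\ell(a)=|a|-\frac12$ otherwise. Take $G$ from Theorem 4.5 with $\varepsilon=\frac13$, scaled so that its entries are at most $\frac12$ in absolute value. Define
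$$\mathcal L(W)=\ell(\langle G,W\rangle),\qquad a_t=\langle G,W_t\rangle .$$
This loss is convex, is minimized exactly where $\langle G,W\rangle=0$, and satisfies Assumption 4.7 with $L=\|G\|_*^2$.

Suppose $a_1,\dots,a_t>0$. Then all gradients so far are positive multiples of $G$, so $M_t$ is a positive multiple of $\varphi_p(G)$. By (3),
$$a_{t+1}\ge a_t+\tfrac13\eta_t\|G\|_*.\tag{13}$$
Induction proves the theorem when $a_1>0$. The case $a_1<0$ is symmetric. ∎

### C.3 Proof of Theorem 4.10

Since $p>1$, we can choose $\frac12<b<R<1$ with $R^{p-1}<p\,2^{1-p}$. On $\mathcal X=[\frac12,b]^2$, let
$$f_0(y,z)=\tfrac12(y-z),\qquad f_1(y,z)=y^p,\qquad f_2(y,z)=-z^p .$$
The functions $1,f_0,f_1,f_2$ are linearly independent because $p\ne1$.

Lemma A.3 gives matrices $Y,Z$ with entries in $[\frac12,b]$ such that $\varphi_p(Y)$ and $\varphi_p(-Z)$ are both $\frac13$-opposed to $G=\frac12(Y-Z)$. Put $S=\frac12(Y+Z)$ and define
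$$\mathcal L(W)=\ell(\langle G,W\rangle),\qquad g_t=\nabla\mathcal L(W_t)+\xi_tS,$$
where $\ell$ is the Huber function and the $\xi_t$ are independent uniform signs.

**The hypotheses hold.** Each gradient entry has the form $\mu=\theta G_{ij}$ with $|\theta|\le1$. So $S_{ij}\pm\mu$ are convex combinations of $Y_{ij}$ and $Z_{ij}$, and they lie in $[\frac12,b]$. In particular, all entries of $g_t$ are bounded by $b<R$. By the mean value theorem,
$$\mu\,\mathbb E\,\varphi_p(\mu+\xi_tS_{ij})=\tfrac\mu2\big((S_{ij}+\mu)^p-(S_{ij}-\mu)^p\big)\ge p\,2^{1-p}\mu^2 .$$
Thus (5) holds with $\sigma_0=p\,2^{1-p}$.

**The loss increases.** Choose $W_1$ with $a_1=\langle G,W_1\rangle\ge1$. As long as $a_1,\dots,a_t\ge1$, each of $g_1,\dots,g_t$ equals $G+S=Y$ or $G-S=-Z$. So $M_t$ is a positive combination of matrices that are $\frac13$-opposed to $G$, and it is itself $\frac13$-opposed to $G$. By (3), inequality (13) holds for every realization of the noise. Induction completes the proof. ∎
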